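# In mean-field theory the correlation between inferred neuronal connections and spike train covariances is determined by the recorded spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Brinkman observed that the filters of a point process model fitted to part of a neural network resemble the spike train covariances. They computed the overlap between the two for a homogeneous all-to-all network, assuming unlimited data and a mean-field approximation with Gaussian fluctuations. In the same setting we compute the overlap, pooled over recorded pairs, for every stable network and every recorded set. It is an explicit function of the eigenvalues of the recorded cross-spectrum. For dense networks with arbitrary synapses of order $1/N$, sampled at random with probability $p$, the overlap concentrates on a curve that decreases strictly with $p$, and we find the best possible lower bound for this curve. At distance $\delta$ from instability the curve is near one whenever $p\ll\delta^2$, but its worst-case decay exponent in $\delta^2/p$ is $1/2$, against $1/4$ for the homogeneous network. We also obtain the large-$N$ overlap of random networks with equal rates and independent weights of order $N^{-1/2}$. With exponential filters and no self-history, the overlap of their crosscouplings does not tend to one as $p\to0$, and its limit approaches $\sqrt{3/10}$ at the edge of stability. For subcritical linear excitatory networks with synapses of order $1/N$ we also remove the Gaussian approximation.

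## I. INTRODUCTION

Generalized linear models are a standard tool for estimating interactions from spike trains [1], and unrecorded neurons are known to bias the estimates [2,3]. Liang and Brinkman [4] found that, when few neurons are recorded, the fitted filters can be almost proportional to the positive-lag covariances. Using a Gaussian mean-field approximation, they reduced the likelihood equations to a matrix Wiener–Hopf equation. They solved it for a homogeneous all-to-all network, where the equation is scalar. If a fraction $p$ of that network is recorded at distance $\delta$ from instability, the overlap between filters and covariances stays near one until $\delta^2$ is of order $p$, and then falls as

$$\rho\simeq 2(\delta^2/p)^{1/4}.\tag{1}$$

This is their Eq. (22), whose stability parameter is asymptotic to $\delta^2/2$. Heterogeneous networks were treated numerically and by a weak-coupling expansion.

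We show that, within the same approximation, the overlap pooled over recorded pairs can be found without solving the matrix equation. Theorem 1 gives it for any stable network and any recorded set. Theorem 2 treats random sampling of networks whose covariance is spread over many weak entries, and gives the sharp general counterpart of Eq. (1). Theorem 3 treats large random networks with equal rates. Theorem 4 removes the Gaussian approximation for subcritical linear excitatory networks with weak synapses.

Several ingredients come from earlier work. Wiener–Hopf factorization is an established tool for Hawkes processes [5,6], and Jung and Lee [7] recently used it to compute spurious filters caused by a hidden input. Of the two nontrivial trace identities behind Theorem 1, one is a form of the Yovits–Jackson formula [8,9]. The other is a sum rule of Szegő type, as in the theory of Krein systems [10]. Hu and Sompolinsky [11] obtained the covariance spectrum of random networks, including the effect of subsampling. The whitened covariance used in Appendix E is the connectivity estimator of Wakhloo and Mizera [12]. To our knowledge, the overlap formula and its consequences below are new.

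We state the results in Sec. II and discuss their scope in Sec. III. The proofs are in the appendices.

## II. RESULTS

### A. Model definition

Neuron $i$ fires with intensity $\phi(\mu_i+\sum_jJ_{ij}*\dot n_j)$, for $i=1,\dots,N$. Let $R$ and $G$ be the diagonal matrices of mean-field rates $r_i>0$ and gains, and put $A=R^{-1/2}GJR^{1/2}$. We use the transform $f(\omega)=\int e^{-i\omega t}f(t)\,dt$ and write $\int_\omega$ for $\int d\omega/2\pi$.

We assume that $A(t)$ is real, causal, nonzero and in $L^1\cap L^2$. We also assume stability, meaning that $\det(I-A(\omega))\ne0$ for $\operatorname{Im}\omega\le0$. In the Gaussian approximation [4,13] the covariance $C$ satisfies

$$S(\omega):=R^{-1/2}C(\omega)R^{-1/2}=(I-A)^{-1}(I-A^*)^{-1}=:I+K(\omega).\tag{2}$$

By Wiener's lemma $K(t)\in L^1\cap L^2$. Let $m$ and $M$ be the infimum and supremum of the eigenvalues of $S$ over all frequencies, so that $0<m\le1\le M$. The *distance to instability* is $\delta=M^{-1/2}$, the infimum of the singular values of $I-A(\omega)$.

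A model with exponential nonlinearity and filters $\hat J$ is fitted to a set $O$ of recorded neurons. A subscript $O$ denotes the principal submatrix, and $[\cdot]_+$ denotes restriction to positive lags. In terms of $B=R_O^{1/2}\hat JR_O^{1/2}$, the likelihood equations of Ref. [4] (their Eq. (14)) are

$$B+[BK_O]_+=[K_O]_+,\qquad B\text{ causal}.\tag{3}$$

The operator $B\mapsto[BS_O]_+$ has spectrum in $[m,M]$, so there is a unique solution in $L^2$.

With $\langle F,F'\rangle=\sum_{ij}\int F_{ij}(t)F'_{ij}(t)\,dt$, we define the overlap

$$\rho_O=\frac{\langle B,[K_O]_+\rangle}{\|B\|\,\|[K_O]_+\|},$$

and set $\rho_O=1$ if $K_O=0$. This is the overlap of Ref. [4] with all recorded pairs pooled, in rate-normalized units. The two agree in a homogeneous network. In general, by the Cauchy–Schwarz inequality, $\rho_O^2$ is a lower bound for the mean squared pairwise overlap when pairs are weighted by the squared norm of $[K_{ij}]_+$.

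### B. The overlap in an arbitrary network

For $s>0$ define

$$u(s)=\tfrac12(s-1)^2,\qquad v(s)=s-1-\ln s,\qquad w(s)=s^{-1}-1+\ln s.$$

These three functions equal

$$(s-1)^2\int_0^1\frac{\theta\,d\theta}{[1+\theta(s-1)]^{j}}\tag{4}$$

for $j=0,1,2$, respectively. Put $x_s=v(s)/u(s)$ and $y_s=w(s)/u(s)$, with $x_1=y_1=1$, and let

$$\rho_*(\alpha,\beta)=\min_{0\le\lambda\le1}\frac{\lambda x_\alpha+(1-\lambda)x_\beta}{\sqrt{\lambda y_\alpha+(1-\lambda)y_\beta}}.$$

Finally, write $\nu_O(f)=\int_\omega\operatorname{tr}f(S_O(\omega))$.

**Theorem 1.** *For every stable network and every recorded set with $K_O\neq0$, the solution of Eq. (3) satisfies*

$$\|[K_O]_+\|^2=\nu_O(u),\qquad\langle B,[K_O]_+\rangle=\nu_O(v),\qquad\|B\|^2=\nu_O(w).$$

*Consequently*

$$\rho_O=\frac{\nu_O(v)}{\sqrt{\nu_O(u)\,\nu_O(w)}}\ \ge\ \rho_*(m,M)>0.\tag{5}$$

The overlap therefore depends only on the eigenvalues of the recorded spectrum. In particular, it is unchanged if the recording is played backwards.

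As a check, take the homogeneous network with exponential filter. The only nontrivial eigenvalue of $S_O$ is $1+p(1-\delta^2)/(\delta^2+\omega^2)$. With $\beta=1+p(\delta^{-2}-1)$, we find

$$\nu_O(u)=\frac{\delta(\beta-1)^2}{8},\qquad \nu_O(v)=\frac{\delta(\sqrt\beta-1)^2}{2},\qquad \nu_O(w)=\frac{\nu_O(v)}{\sqrt\beta}.$$

Hence $\rho_O=2\beta^{1/4}/(1+\beta^{1/2})$, which reduces to Eq. (1) for $\delta^2\ll p$.

### C. Random sampling of networks with weak synapses

Now record each neuron independently with probability $p$, where $pN\ge1$. Let $\rho_p$ be the ratio in Eq. (5), computed with the $N\times N$ matrix $I+pK$ in place of $S_O$. The eigenvalues of this matrix lie between

$$\alpha=1-p+pm\qquad\text{and}\qquad\beta=1-p+pM.$$

To measure how evenly the covariance is spread over neurons, let

$$a(\omega)=\max_{ij}|K_{ij}|,\qquad b(\omega)=p\max_i\sum_j|K_{ij}|^2,\qquad e=a+b,$$

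$$D=p^2\|K\|^2,\qquad\eta=\sup_\omega e+D^{-1}\int_\omega\left(b+pNe^2\right).$$

We call a network *dense*, with parameters $\bar h\in L^2\cap L^\infty$ and $a_*>0$, if

$$|A_{ij}(\omega)|\le\bar h(\omega)/N\ \text{ for all }i,j,\omega,\qquad\text{and}\qquad\|A\|\ge a_*.\tag{6}$$

Subject to Eq. (6), the signs, shapes, delays and arrangement of the synapses are arbitrary.

**Theorem 2.** *For every stable network the following hold.*

*(a) We have $\mathbb E|\rho_O-\rho_p|\le L\beta^2\sqrt\eta$, where $L$ depends only on a lower bound for $m$. For a dense network,*

$$\mathbb E|\rho_O-\rho_p|\le L\beta^3/\sqrt{pN},$$

*where $L$ depends only on $\bar h$ and $a_*$, and not on $\delta$.*

*(b) The curve $\rho_p$ decreases strictly in $p$. It runs from $1$ as $p\to0$ to the overlap between $A$ and $[K]_+$ at $p=1$.*

*(c) We have $\rho_p\ge\rho_*(\alpha,\beta)$ and $1-\rho_p^2\le(p/\delta^2)^2$. For each $p$, $m$ and $M$ the first bound is best possible, even among dense all-to-all networks with a suitable common filter. As $p\to0$ and $p/\delta^2\to\infty$,*

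$$\rho_*(\alpha,\beta)\sim(8\delta^2/p)^{1/2}.\tag{7}$$

For dense networks, parts (a) and (b) prove the trend seen numerically in Ref. [4]: recording fewer neurons raises the overlap. The error bound is uniform across the critical window, where $\beta$ is bounded. Part (c) shows that the sufficient condition $p\ll\delta^2$ is universal in this class. The exponent $1/4$ in Eq. (1) is not universal, and the worst exponent is exactly $1/2$.

### D. Random networks

Weights of order $N^{-1/2}$ fall outside Eq. (6). Consider

$$A(\omega)=h_0(\omega)I+h(\omega)W.$$

Here $h_0$ and $h\neq0$ are real causal filters in $L^1\cap L^2$. The variables $\sqrt N\,W_{ij}$ are real and i.i.d., with a fixed law that has mean zero, variance $g^2>0$ and all moments finite. This describes a random network with self-history filter $h_0$ whose baselines are tuned to give equal rates. It includes the sparse Gaussian weight distribution of Ref. [4].

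Assume that $1-h_0$ has no zero in $\operatorname{Im}\omega\le0$. Put

$$\sigma_0=|1-h_0|^{-2},\qquad\gamma=g^2|h|^2\sigma_0,\qquad\sigma=\frac{\sigma_0}{1-\gamma},$$

and assume that $\sup_\omega\gamma<1$. Define

$$d_p=p\gamma+\tfrac12\Big(1-\gamma+\sqrt{(1-\gamma)^2+4p\gamma}\Big),\qquad\ell_p=\int_0^1\ln d_{py}\,dy.$$

**Theorem 3.** *Let $O$ be independent of $W$, with $|O|/N\to p\in(0,1]$.*

*(a) The network is stable with probability tending to one, and $\rho_O\to\mathcal V/\sqrt{\mathcal U\mathcal W}$ in probability, where*

$$\mathcal U=\frac12\int_\omega\Big[(\sigma-1)^2+p\,\sigma^2\,\frac{\gamma(2-\gamma)}{(1-\gamma)^2}\Big],$$

$$\mathcal V=\int_\omega\left[\sigma-1-\ln\sigma_0+\ell_p\right],\qquad\mathcal W=\int_\omega\Big[\frac{d_p}{\sigma_0}-1+\ln\sigma_0-\ell_p\Big].$$

*In parts (b) and (c), let $h_0=0$, $h=1/(1+i\omega)$ and $q=\sqrt{1-g^2}$.*

*(b) As $q\to0$, uniformly in $p$,*

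$$\frac{\mathcal V}{\sqrt{\mathcal U\mathcal W}}\sim\frac{4q^{5/2}}{\sqrt{\mathcal W_*(p)\,(8q^4+5p)}}.\tag{8}$$

*Here $\mathcal W_*$ is the value of $\mathcal W$ at $g=1$. It is continuous and positive on $[0,1]$.*

*(c) Let $\rho_O^\times$ be the overlap computed from the entries $i\ne j$ alone. As $N\to\infty$ and then $p\to0$, it converges in probability to*

$$\frac{3+2q+4q^2+6q^3+q^4}{\sqrt{2(3+q^2)(5+9q^2+7q^4+11q^6)}}.\tag{9}$$

*This number is less than $1$ for every $g\in(0,1)$, and tends to $\sqrt{3/10}$ as $g\to1$.*

Random networks therefore behave differently from the homogeneous one. By Eq. (8), the pooled overlap vanishes at the edge of stability, uniformly in $p$. By Eq. (9), sparse sampling does not make the crosscouplings proportional to the covariances at any nonzero coupling strength.

### E. Beyond the Gaussian approximation

For a linear excitatory network, Eq. (2) holds exactly, with $G=I$ and the true rates [5]. Equation (3) is still approximate, because the fitted model is exponential. We now bound this error. We write the fitted model in terms of the centered spike trains $\dot n_j-r_j$, which for integrable filters only shifts the baseline.

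**Theorem 4.** *Let $\phi(x)=x$, $0<\mu_-\le\mu_i\le\mu_+$ and $0\le J_{ij}(t)\le\bar J(t)/N$, where $\bar J$ is bounded and $\int\bar J<1$. There are constants $N_0$ and $L$, depending only on $\mu_\pm$ and $\bar J$, such that the following holds for $N\ge N_0$ and every $O$. The exact expected log-likelihood has a unique maximizer among filters in $L^2\cap L^\infty$. Each of its filters is within $L/N^2$, in both norms, of the filter given by Eq. (3).*

*Suppose also that Eq. (6) holds with fixed parameters, and that neurons are sampled at random with $pN\to\infty$. Then the overlap of the exact maximizer differs from $\rho_p$ by a quantity that tends to zero in probability.*

## III. DISCUSSION AND FUTURE DIRECTIONS

Equation (5) requires only an estimate of the recorded cross-spectrum. It can thus indicate, before any model is fitted, how closely the fit will follow the covariances. Theorems 2 and 3 also separate two mechanisms. In dense networks, sampling shrinks every spectral deviation by the factor $p$, and the fit becomes linear in the covariance. In random networks, each neuron keeps an autocovariance of order one, which the fit removes by whitening however few neurons are recorded.

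Several questions remain. All our results assume unlimited data. Outside the class of Theorem 4 they concern Eqs. (2) and (3), and we have not proved that this approximation is accurate for nonlinear or signed networks. We have not computed $\rho_O^\times$ at fixed $p$, or the overlap between inferred and true filters for $p<1$.

## APPENDIX A: PROOF OF THEOREM 1

We drop the subscript $O$. In all appendices, $L$ is a constant that may change from line to line.

### 1. Trace identities

We use the Gohberg–Krein theorem [14]. It states that if $K(t)\in L^1$ and $I+K(\omega)$ is positive definite for all real $\omega$, then

$$S^{-1}=(I-B)^*(I-B)$$

for some causal $B\in L^1$ with $\det(I-B(\omega))\ne0$ on $\operatorname{Im}\omega\le0$. It follows that

$$(I-B)S=(I-B^*)^{-1}.\tag{A1}$$

The right side is $I$ plus an anticausal term, so $B$ solves Eq. (3). That equation then gives $B\in L^2$.

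Define

$$F_1=\ln\det(I-B)+\operatorname{tr}B,\qquad F_2=\operatorname{tr}\left[B^2(I-B)^{-1}\right],$$

using the branch of the logarithm that vanishes at infinity. Both functions are bounded and analytic in the lower half-plane, and are $O(|B|^2)$ outside a compact set. Since $B$ is in the Hardy space $H^2$, both are in $H^1$. Hence $\int_\omega F_1=\int_\omega F_2=0$.

On the real axis, $2\operatorname{Re}F_1=2\operatorname{Re}\operatorname{tr}B-\ln\det S$. Taking the trace of the factorization gives

$$\operatorname{tr}B^*B=\operatorname{tr}w(S)+2\operatorname{Re}F_1.$$

Equation (A1) can be written as $BK=K-B-B^*-[B^2(I-B)^{-1}]^*$, and so

$$\operatorname{tr}BK=\operatorname{tr}v(S)-2\operatorname{Re}F_1-\overline{F_2}.$$

Integrating over frequency and applying Plancherel's theorem gives the identities for $w$ and $v$. The identity for $u$ follows from $K(-t)=K(t)^T$.

### 2. The lower bound

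Suppose that all eigenvalues lie in $[\alpha,\beta]$, where $\alpha\le1\le\beta$ and $\alpha<\beta$. Then $\rho=\bar x/\sqrt{\bar y}$, where $(\bar x,\bar y)$ is the average of $(x_s,y_s)$ under the probability measure proportional to $u\,d\nu$.

By Eq. (4), $x_s$ is strictly decreasing. Let $y=c_1x-c_0$ be the line through $(x_\alpha,y_\alpha)$ and $(x_\beta,y_\beta)$, and put $\Psi=c_1v-c_0u-w$. Then

$$\Psi'(s)=(s-1)(c_1s-c_0s^2-1)/s^2.$$

By Rolle's theorem, $\Psi$ has at most four zeros on $(0,\infty)$, counted with multiplicity. Since $u$ has a double zero at $1$, the only zeros of $\Psi/u$ are $\alpha$ and $\beta$, and both are simple. Also $\Psi\to-\infty$ as $s\to0$. Therefore $\Psi/u\ge0$ on $[\alpha,\beta]$.

Thus $(\bar x,\bar y)$ lies on or below the chord, and $\rho\ge\rho_*(\alpha,\beta)$. The eigenvalues of $S_O$ lie in $[m,M]$, which proves Eq. (5). ∎

## APPENDIX B: PROOF OF THEOREM 2

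### 1. Concentration

We may assume that $\eta\le1$. Let $P$ be the diagonal matrix of the sampling indicators $\xi_i$. For $\theta\in[0,1]$, put

$$X=PKP,\qquad\Phi=X(I+\theta X)^{-1},\qquad Z=K(I+\theta pK)^{-1}.$$

In this subsection, inner products include an average over $\theta$ with weight $2\theta\,d\theta$. By Theorem 1 and Eq. (4), $\rho_O$ is the cosine of the angle between $X$ and $\Phi$. Likewise, $\rho_p$ is the cosine of the angle between $K$ and $Z$.

Both $I+\theta X$ and $I+\theta pK$ are at least $m$. Hence $Z^2\le K^2/m^2$. Together with $Z=K-\theta pKZ$, this gives

$$p\sum_j|Z_{ij}|^2\le b/m^2,\qquad|Z_{ij}|\le e/m.\tag{B1}$$

Let $Y=PK(P-pI)ZP$. Then $(I+\theta X)PZP=X+\theta Y$, so $\|\Phi-PZP\|\le\|Y\|/m$. The entries of $Y$ are

$$Y_{ij}=\xi_i\xi_j\sum_lK_{il}(\xi_l-p)Z_{lj}.$$

The summands with $l\notin\{i,j\}$ are centered, mutually independent, and independent of $\xi_i$ and $\xi_j$. Hence

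$$\mathbb E|Y_{ij}|^2\le p^3\sum_l|K_{il}Z_{lj}|^2+2p^2\left(|K_{ii}Z_{ij}|^2+|K_{ij}Z_{jj}|^2\right)\qquad(i\ne j),$$

$$\mathbb E|Y_{ii}|^2\le p^2\sum_l|K_{il}Z_{li}|^2+p|K_{ii}Z_{ii}|^2.$$

By Eq. (B1) and $e\le1$, the sum over all entries is at most $L(e\,p^2\operatorname{tr}K^2+pNe^2)$. Integrating gives

$$\mathbb E\|\Phi-PZP\|^2\le L\eta D.\tag{B2}$$

Next let $F,F'\in\{K,Z\}$. We can write $\langle PFP,PF'P\rangle=\sum_{ij}\xi_i\xi_jt_{ij}$, where $t_{ij}=\langle F_{ij},F'_{ij}\rangle$ is real and symmetric. Equation (B1) and $pN\ge1$ give

$$p^2\sum_{ij}|t_{ij}|\le LD,\qquad p\sum_i|t_{ii}|+\max_{ij}|t_{ij}|+p\max_i\sum_j|t_{ij}|\le L\eta D.$$

The diagonal part of the sum is thus $O(\eta D)$ in $L^1$. The off-diagonal part has mean $p^2\langle F,F'\rangle+O(\eta D)$. Its variance is at most

$$4p^3\sum_i\Big(\sum_j|t_{ij}|\Big)^2+2p^2\sum_{ij}t_{ij}^2\le L\eta D^2.$$

Combining this with Eq. (B2) and the Cauchy–Schwarz inequality, we obtain

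$$D^{-1}\left(\|X\|^2,\langle X,\Phi\rangle,\|\Phi\|^2\right)=\|K\|^{-2}\left(\|K\|^2,\langle K,Z\rangle,\|Z\|^2\right)+O(\sqrt\eta)\quad\text{in }L^1.\tag{B3}$$

Each entry of the leading term is at least $\beta^{-2}$. If all three errors are below $\beta^{-2}/2$, the cosine changes by at most $L\beta^2$ times the largest error. Otherwise the same bound is trivial, since both cosines lie in $[0,1]$. This proves the first claim of part (a).

### 2. Dense networks

Equation (6) gives $m\ge(1+\sup\bar h)^{-2}$. The matrix $H=I-S^{-1}=A+A^*-A^*A$ has entries bounded by $L\bar h/N$. Since $K=H+HSH$, we get

$$a(\omega)\le L\left(\bar h(\omega)+\|K(\omega)\|_{\rm op}\right)/N\le LM/N.$$

Because $b\le pNa^2$ and $pM\le\beta$, it follows that $e\le L\beta a\le L\beta^2/(pN)$.

When all neurons are recorded, $B=A$ solves Eq. (3). Hence $\|K\|\ge m\|A\|\ge ma_*$, and so $\int_\omega a^2\le L\|K\|^2/N^2$. These bounds give $\eta\le L\beta^2/(pN)$, which completes part (a).

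### 3. Monotonicity and sharpness

Let $\nu$ be the eigenvalue measure of the full network. Draw $(\theta,s)$ from the probability measure proportional to $\theta(s-1)^2\,d\theta\,\nu(ds)$, and put $\Xi=\theta(s-1)$. This variable is bounded, is not constant, and does not depend on $p$. By Eq. (4),

$$\rho_p^2=\frac{\left[\mathbb E(1+p\Xi)^{-1}\right]^2}{\mathbb E(1+p\Xi)^{-2}}.$$

With $z=1/p$ and $I_j=\mathbb E(z+\Xi)^{-j}$, the Cauchy–Schwarz inequality gives

$$\frac{d}{dz}\ln\rho_p=\frac{I_3}{I_2}-\frac{I_2}{I_1}>0.$$

The values at the two endpoints are immediate, so part (b) follows.

Appendix A 2 gives $\rho_p\ge\rho_*(\alpha,\beta)$. Since $1+p\Xi\in[\alpha,\beta]$, Kantorovich's inequality gives

$$1-\rho_p^2\le\left(\frac{\beta-\alpha}{\beta+\alpha}\right)^2\le(pM)^2.$$

For sharpness, choose a smooth even function $s(\omega)$ with values in $[m,M]$ that equals $1$ outside a compact set. Let it equal $m$ on one symmetric band and $M$ on another, with transitions of negligible length. If $m$ or $M$ equals $1$, use instead a nearby value inside the interval. The lengths of the bands can be chosen to approximate any weight $\lambda$ in the definition of $\rho_*$.

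By the Gohberg–Krein theorem, $s=|1-h|^{-2}$ for a real, causal, stable filter $h\in L^1\cap L^2$. The network $A_{ij}=h/N$ is dense, and the only nontrivial eigenvalue of its spectrum is $s(\omega)$. Its value of $\rho_p$ is independent of $N$ and can be made arbitrarily close to $\rho_*(\alpha,\beta)$.

Finally let $\alpha\to1$ and $\beta\to\infty$. Then $x_\beta\sim2/\beta$ and $y_\beta=o(1/\beta)$, so $c_1\to1$ and $c_0\sim2/\beta$. The minimum of $x^2/(c_1x-c_0)$ is $4c_0/c_1^2$. It is attained at $x=2c_0/c_1$, which lies in $[x_\beta,x_\alpha]$ for large $\beta$. Thus $\rho_*^2\sim8/\beta$, which is Eq. (7). ∎

## APPENDIX C: THE LARGE-$N$ LIMIT OF RANDOM NETWORKS

We use four known facts. Below, $\tau$ denotes the limiting normalized trace.

1. For each $k$, $\|W^k\|_{\rm op}\le(k+1)g^k+o(1)$ in probability [15].

2. The matrix $W$ and the projection onto $O$ converge jointly in $*$-moments to a circular element of variance $g^2$ and a free projection of trace $p$ [16,17]. Each diagonal entry of a word in $W$ and $W^T$ converges in $L^2$ to the trace of the limiting word. Both statements come from the usual expansion in closed walks. Only trees survive, with each edge traversed once by $W$ and once by $W^T$.

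3. Compression by a free projection of trace $p$ multiplies joint free cumulants of order $j$ by $p^{j-1}$. It replaces the S-transform $\mathcal S(y)$ by $\mathcal S(py)$ [18].

4. Let $T=(1-zW)^{-1}(1-\bar zW^*)^{-1}$ in the limit, with $\gamma=g^2|z|^2<1$. For $\zeta>0$, the function $\mathcal G=\tau[(\zeta+T^{-1})^{-1}]$ satisfies [19]
$$\mathcal G^{-1}=\zeta(1+\gamma\mathcal G)+(1+\gamma\mathcal G)^{-1}.$$

Take $z=h/(1-h_0)$, so that $S=\sigma_0T$. Choose $k$ with $(k+1)(\sup\gamma)^{k/2}<1$. By fact 1 and the maximum principle, with probability tending to one the Neumann series of $(I-zW)^{-1}$ converges at a geometric rate, uniformly in $N$ and in $\operatorname{Im}\omega\le0$.

On that event the network is stable, $m$ and $M$ are bounded away from $0$ and $\infty$, and $\|K(\omega)\|_{\rm op}\le L(|h|+|h_0|)$. Fact 2, polynomial approximation and dominated convergence then show that

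$$\nu_O(f)/|O|\to\int_\omega\tau_O[f(S_O)]\qquad(f=u,v,w)$$

in probability, where $\tau_O$ is the normalized trace of the compressed algebra.

Let $T'$ denote $T$ at a second frequency. Expand the resolvents and count noncrossing pairings. A pairing of four alternating blocks of $W$ and $W^*$ is determined by the four numbers of pairs that join adjacent blocks. This gives

$$\tau(T)=\frac1{1-\gamma},\qquad\tau(TT')=\frac{1}{(1-\gamma)(1-\gamma')\,|1-g^2z\bar z'|^2}.\tag{C1}$$

These moments are familiar from Refs. [11,20]. By fact 3, $T_O$ has mean $1/(1-\gamma)$ and variance $p\gamma(2-\gamma)/(1-\gamma)^4$. This yields $\mathcal U$.

For any positive invertible $T$ and $y\in(0,1)$, define $\zeta$ by $\tau[\zeta T(1+\zeta T)^{-1}]=y$. Then $\Sigma_T(y):=(1-y)\zeta/y$ is the S-transform evaluated at $-y$. Letting $\zeta\to\infty$, and changing variables from $y$ to $\zeta$, gives the identities (see also Ref. [21])

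$$\Sigma_T(1^-)=\tau(T^{-1}),\qquad\int_0^1\ln\Sigma_T\,dy=\tau\int_0^\infty\frac{T\ln\zeta\,d\zeta}{(1+\zeta T)^2}=-\tau(\ln T).$$

For our $T$ we have $y=\zeta\mathcal G$. With $\kappa=1/(1+\gamma\mathcal G)$, fact 4 becomes $\kappa^2-(1-\gamma)\kappa=\gamma y$. Hence

$$\Sigma_T(y)=\frac{1-y}{\mathcal G}=\kappa(\kappa+\gamma)=\kappa+\gamma y=d_y.$$

By fact 3, $\tau_O(T_O^{-1})=d_p$ and $\tau_O(\ln T_O)=-\ell_p$. Substituting into Theorem 1 gives $\mathcal V$ and $\mathcal W$, and proves Theorem 3(a). ∎

## APPENDIX D: EXPONENTIAL FILTERS NEAR INSTABILITY

Here $\gamma=g^2/(1+\omega^2)$ and $\sigma=1+g^2/(q^2+\omega^2)$. For $j=1,2,3,4$, the integrals $\int_\omega(q^2+\omega^2)^{-j}$ equal

$$\frac1{2q},\qquad\frac1{4q^3},\qquad\frac3{16q^5},\qquad\frac5{32q^7}.$$

They give

$$\mathcal U=\frac{g^4}{8q^3}+p\,\mathcal U^\times,\qquad\mathcal U^\times:=\frac12\int_\omega\sigma^2(\sigma^2-1)=\frac{g^2(5+9q^2+7q^4+11q^6)}{64q^7}.\tag{D1}$$

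The function $d_y$ increases strictly from $1-\gamma$ to $1+\gamma$ as $y$ runs over $[0,1]$. Hence $|d_p-1|\le(1+\omega^2)^{-1}$ and $|\ell_p|\le\ln(1+\omega^{-2})$. It follows that $\mathcal V=g^2/(2q)+O(1)$ uniformly in $p$, and that $\mathcal W$ is jointly continuous in $(p,g)\in[0,1]^2$.

The integrand of $\mathcal W_*$ satisfies

$$d_p-1-\ell_p\ge d_p-1-\ln d_p\ge0.$$

The first inequality is strict for $p>0$, and the second for $p=0$. So $\mathcal W_*>0$, and Eq. (8) follows. ∎

## APPENDIX E: CROSSCOUPLINGS UNDER SPARSE SAMPLING

### 1. Reduction to whitened covariances

Put $\chi=(q+i\omega)/(1+i\omega)$, so that $\sigma=|\chi|^{-2}$, and write $S_O=\sigma(I+E)$. Both $\chi$ and $1/\chi$ are causal. By Eq. (A1), $I-B=\chi(I-B')$, where $B'$ solves Eq. (3) with $E$ in place of $K_O$. Writing $E_+=[E]_+$, we have

$$[(B'-E_+)(I+E)]_+=-[E_+E]_+.$$

Use the norms $\|F\|_j^j=\int_\omega|O|^{-1}\operatorname{tr}|F|^j$. On the event of Appendix C, $I+E$ is bounded below independently of $p$. Therefore

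$$\|B'-E_+\|_2\le L\|E_+\|_4\|E\|_4.$$

We bound $\|E_+\|_4$ by the classical argument of M. Riesz. Write $2E_+=E+iF$ with $F$ Hermitian. Analyticity gives $\int_\omega\operatorname{tr}E_+^4=0$. Taking real parts and applying Hölder's inequality gives $\|F\|_4^4\le6\|E\|_4^2\|F\|_4^2$. Hence $\|E_+\|_4\le2\|E\|_4$.

In the limit $N\to\infty$, $E$ is centered. By fact 3 its fourth moment is $p^3\kappa_4+2p^2\kappa_2^2$, where $\kappa_j$ are the free cumulants of $S/\sigma-I$. Thus $\|B'-E_+\|_2=O(p)$, whereas $\|E_+\|_2$ is of exact order $\sqrt p$. By fact 2, the diagonal of $E$ tends to zero in $\|\cdot\|_2$.

It follows that the limit of $\rho_O^\times$ is the cosine of the angle between $\chi E_+$ and $[\sigma E]_+$. This cosine depends only on $\tau_O[E(\omega)E(\omega')]$, which by Eq. (C1) and fact 3 equals $p\,\Gamma(\omega,\omega')$, with

$$\Gamma(\omega,\omega')=\left|1-g^2h(\omega)\overline{h(\omega')}\right|^{-2}-1,\qquad\Gamma(\omega,\omega)=\sigma^2-1.$$

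The factor $p$ cancels from the cosine, and we omit it from now on.

### 2. Evaluation

Let $E_-=E_+^*$ be the anticausal part of $E$. For $\lambda>0$, the pairing of $E_+$ with the convolution of $E_-$ and $e^{-\lambda t}\mathbf 1_{t>0}$ is

$$Q(\lambda)=\int_\omega\int_{\omega'}\frac{\Gamma(\omega,\omega')}{(\lambda-i\omega)(\lambda-i\omega')}.$$

Set $s=i\omega$ and $s'=-i\omega'$. The only pole in the left half of the $s$ plane is $s=-1+g^2/(1+s')$. Its residue gives

$$Q(\lambda)=\int_{\omega'}\frac{g^2}{(\lambda+s')\left[(\lambda+1)(1+s')-g^2\right]}\left[1+\frac{g^2(1+s')}{2(q^2-s'^2)}\right]=\frac{g^4}{4q(\lambda+q)^2}.$$

In the last step we closed the contour to the right, where the only pole is $s'=q$.

The kernel of $1/\chi$ is $\delta(t)+(1-q)e^{-qt}\mathbf 1_{t>0}$, and that of $|\chi|^2$ is $\delta(t)-\tfrac12g^2e^{-|t|}$. Expand $\langle E,E/\chi\rangle$ and $\|\chi E\|^2$ using $E=E_++E_-$. In each expansion the $(+,+)$ and $(-,-)$ terms are equal, and the mixed terms are given by $Q$. This yields

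$$\langle\chi E_+,\sigma E\rangle=\langle E_+,E/\chi\rangle=\frac12\int_\omega(\sigma^2-1)\operatorname{Re}\chi^{-1}+\frac{1-q}{2}Q(q)=\frac{g^2(3+2q+4q^2+6q^3+q^4)}{32q^4},$$

$$\|\chi E_+\|^2=\frac12\int_\omega(\sigma-\sigma^{-1})+\frac{g^2}{2}Q(1)=\frac{g^2(3+q^2)}{8q}.$$

Also $\|[\sigma E]_+\|^2=\mathcal U^\times$, which is given in Eq. (D1). These three values give Eq. (9).

The square of the denominator of Eq. (9) exceeds the square of its numerator by

$$(1-q)^2\left(21+30q+75q^2+68q^3+75q^4+30q^5+21q^6\right),$$

which is positive for $0\le q<1$. Setting $q=0$ in Eq. (9) gives $\sqrt{3/10}$. ∎

## APPENDIX F: PROOF OF THEOREM 4

For $f=(f_j)$ put $\bar f(t)=\max_j|f_j(t)|$ and $|f|_*=\|\bar f\|_2+\|\bar f\|_\infty$. This is a Banach algebra norm for entrywise products. Convolution with $J$ and its adjoint $J^\dagger$ both have norm at most $\int\bar J<1$. The rates are bounded above and below. All constants below are independent of $N$.

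### 1. The cumulant functional

Let

$$\Lambda(f)=\ln\mathbb E\exp\sum_j\int f_j\,(\dot n_j-r_j)\,dt.$$

On a fixed small ball, the contraction principle gives a solution $\psi$ of

$$\psi=f+J^\dagger(e^\psi-1)$$

that is analytic in $f$ and satisfies $|\psi|_*\le L|f|_*$.

The network is a Poisson cluster process [22]. Immigrant spikes arrive at rates $\mu_j$, and a spike of neuron $j$ produces spikes of neuron $i$ with intensity $J_{ij}$. For compactly supported $f$, the Picard iterates for $\psi_j(t)$ are the log-exponential moments of the sum of $f$ over a cluster started at $(j,t)$ and truncated at successive generations. We pass to the limit by monotone convergence for $|f|$, and then by dominated convergence for $f$. The exponential formula for the immigrants, together with $r=\mu+(\int J)r$, gives

$$\Lambda(f)=\sum_jr_j\int\left(e^{\psi_j}-1-\psi_j\right)dt.$$

This extends by truncation to all $f$ in half the ball. Indeed, the right side is continuous in $L^2$, and the same formula at $2f$ supplies uniform integrability.

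Differentiating, we find

$$\nabla\Lambda(f)=(I-e^\psi J)^{-1}R\,(e^\psi-1)=Cf+\mathcal N(f).$$

Here the linear part $C=(I-J)^{-1}R(I-J^\dagger)^{-1}$ is the covariance operator. By Cauchy's estimates, on a smaller ball,

$$|\mathcal N(f)-\mathcal N(f')|_*\le L\left(|f|_*+|f'|_*\right)|f-f'|_*.$$

### 2. The maximizer

Fix $i\in O$ and put $f_j(-t)=\hat J_{ij}(t)$ for $j\in O$ and $t>0$. Let $\bar C$ be the covariance without its delta function. After optimizing the baseline, the expected log-likelihood is, up to a constant,

$$r_i\left[\langle c,f\rangle-\Lambda(f)\right],\qquad c_j(-t)=\bar C_{ij}(t)/r_i.$$

This is strictly concave where it is finite, because $S\ge m$. A stationary point inside the ball is therefore the unique global maximizer.

Let $\mathcal T$ be the compression of $C$ to $O\times(-\infty,0)$. The stationarity condition on that set is $\mathcal Tf+\mathcal N(f)=c$, while Eq. (3) is $\mathcal Tf=c$.

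The Neumann series gives $|\bar C_{jl}(t)|\le\bar k(t)/N$ for a fixed $\bar k\in L^1\cap L^\infty$. In particular $|c|_*\le L/N$.

We next bound $\mathcal T^{-1}$ in the norm $|\cdot|_*$. It is uniformly bounded on $L^2$, so $f=\mathcal T^{-1}f'$ satisfies $\|f\|\le L\sqrt N|f'|_*$. Moreover $Rf=f'-\bar Cf$ on $O\times(-\infty,0)$. By the Cauchy–Schwarz and Young inequalities, $|\bar Cf|_*\le LN^{-1/2}\|f\|$. Hence $|f|_*\le L|f'|_*$.

For large $N$, the map $f\mapsto\mathcal T^{-1}(c-\mathcal N(f))$ is therefore a contraction on a ball of radius $L/N$. Its fixed point is within $L/N^2$ of $\mathcal T^{-1}c$. This proves the first claim.

Summing over recorded pairs, the exact and approximate matrices $B$ differ in norm by at most $L|O|/N^2$. Under the additional hypotheses $M$ is bounded and $\eta\to0$. By Eq. (B3), $\|B\|\ge\|[K_O]_+\|/M\ge p/L$ with probability tending to one, and also $|O|\le2pN$. The two overlaps then differ by $O(1/N)$, and Theorem 2(a) completes the proof. ∎

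---

[1] J. W. Pillow *et al.*, Nature (London) **454**, 995 (2008).

[2] D. Q. Nykamp, Math. Biosci. **205**, 204 (2007).

[3] B. A. W. Brinkman, F. Rieke, E. Shea-Brown, and M. A. Buice, PLoS Comput. Biol. **14**, e1006490 (2018).

[4] T. Liang and B. A. W. Brinkman, Phys. Rev. E **109**, 044404 (2024).

[5] A. G. Hawkes, J. R. Stat. Soc. B **33**, 438 (1971).

[6] E. Bacry and J.-F. Muzy, IEEE Trans. Inf. Theory **62**, 2184 (2016).

[7] J. Jung and K. Lee, arXiv:2610.19428.

[8] M. C. Yovits and J. L. Jackson, IRE Natl. Conv. Rec., part 4, 193 (1955).

[9] E. Mayer-Wolf and M. Zakai, Ann. Appl. Probab. **17**, 1102 (2007).

[10] S. A. Denisov, Int. Math. Res. Surv. **2006**, 54517 (2006).

[11] Y. Hu and H. Sompolinsky, PLoS Comput. Biol. **18**, e1010327 (2022).

[12] A. J. Wakhloo and S. Mizera, arXiv:2611.21592.

[13] G. K. Ocker, K. Josić, E. Shea-Brown, and M. A. Buice, PLoS Comput. Biol. **13**, e1005583 (2017).

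[14] I. C. Gohberg and M. G. Krein, Am. Math. Soc. Transl. (2) **14**, 217 (1960).

[15] Z. D. Bai and Y. Q. Yin, Probab. Theory Relat. Fields **73**, 555 (1986).

[16] D. Voiculescu, Invent. Math. **104**, 201 (1991).

[17] Ø. Ryan, Commun. Math. Phys. **193**, 595 (1998).

[18] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, Cambridge, 2006), Lectures 14 and 18.

[19] R. B. Dozier and J. W. Silverstein, J. Multivariate Anal. **98**, 678 (2007).

[20] D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, Phys. Rev. Lett. **131**, 118401 (2023).

[21] U. Haagerup and S. Möller, in *Operator Algebra and Dynamics* (Springer, Berlin, 2013), p. 157.

[22] A. G. Hawkes and D. Oakes, J. Appl. Probab. **11**, 493 (1974).
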